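\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathcal{E}}

\title{\bf Rates of Convergence for Discretised Functionals of Isotropic Long-Range Dependent Gaussian Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
We estimate the error made when a weighted integral functional of an isotropic Gaussian field on $\R^n$, $n\ge2$, over a window of size $r$ is replaced by a lattice sum. For a regularly varying covariance, Alodat and Olenko showed that the normalised mean square error tends to zero. For Lipschitz weights and piecewise Lipschitz windows we prove that it decays as an explicit power of $r$. The covariance only has to be $O(t^{-\alpha})$ with $0<\alpha<n/\kappa$, where $\kappa$ is the Hermite rank, so cyclic fields are included. If all spectral moments are finite, the exponent is $\min\{2,\,n-\kappa\alpha,\,\max(n-1-\alpha,(n-1)/2)\}$, up to an arbitrarily small loss, and it is best possible. Without the moment condition this is still the optimal exponent when $\alpha\le(n-1)/2$, and for all $\kappa\ge2$ except possibly $n=\kappa=2$, $1/2<\alpha<7/8$. In the remaining cases we obtain a positive, possibly smaller, exponent. For Hermite polynomials of fields whose spectral density is continuous off the origin and has a monotone integrable majorant, the error is asymptotically normal if $\kappa\alpha>n-2$ and the rescaled weights converge.

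\section{Introduction}\label{sec1}
Moments, excursion volumes and regression estimators of spatial data are modelled by integrals of a transformed random field, but they are computed from observations on a grid. A limit theorem for the integral applies to the computed statistic only if the two are close. A rate of convergence can be carried over only if one knows how close they are.

For long-range dependent fields and rectangular windows, sums and integrals were compared by \citet{LT} and \citet{AO17}. The closest result to ours is the main theorem of \citet{AO19}. It concerns an isotropic Gaussian field $\xi$ with covariance $t^{-\alpha}L(t)$, where $L$ is slowly varying, and a window $\Delta(r)$ with piecewise smooth boundary. It states that the mean square distance between
\[
\int_{\Delta(r)}g(x)H_\kappa(\xi(x))\,dx
\]
and the corresponding lattice sum is $o\big(r^{2n-\kappa\alpha}L^\kappa(r)g^2(r,\dots,r)\big)$. No rate is given. On the basis of simulations, the authors asked whether the convergence has a power or an exponential rate, and whether the theorem extends to cyclic fields, whose covariances oscillate.

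Related work treats other aspects of the problem. \citet{Anh} obtained rates in non-central limit theorems for integral functionals. \citet{MN} and \citet{Gass} studied integral functionals of fields with oscillating covariances by spectral methods, and \citet{Guo} analysed empirical correlations of lattice-sampled random waves. Quadrature errors for a vanishing grid step were studied by \citet{Stein93,Stein95} and \citet{Alt}. We are not aware of an earlier rate for the discretisation error under a hypothesis on the size of the covariance alone.

This paper answers both questions for $n\ge2$, Lipschitz weights and piecewise Lipschitz windows. Theorem~\ref{thm1} gives a power rate for every square integrable transformation of rank $\kappa$ of an isotropic field with covariance $O(t^{-\alpha})$, $\alpha<n/\kappa$. It needs neither regular variation nor a spectral density. Theorem~\ref{thm2} shows that the exponent is optimal for fields with finite spectral moments, and for general fields outside the ranges listed in Remark~\ref{rem1}. Theorem~\ref{thm3} gives the exact variance asymptotics and the limit law of the error for $H_\kappa$ when $\kappa\alpha>n-2$, under an additional condition on the spectral density.

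The difficulty is that the spectrum may be singular at the non-zero points of $2\pi\Z^n$, which the grid cannot distinguish from the origin. On the line, or without isotropy, this rules out any power rate, see Example~\ref{ex3}. Isotropy spreads every such singularity over a sphere, and only a small part of a sphere lies near $2\pi\Z^n$. A non-linear transformation weakens the singularity further.

Several of our tools are classical. Expressing a sampling error through the aliased spectrum is standard in systematic sampling, see \citet{Matern} and \citet{Stein93}. Estimate~\eqref{wave} is the usual $L_1$ bound for a localised wave kernel, see \citet{Peral} and \citet{Sogge}. The balancing of low and high frequencies imitates the lattice point method of Landau and \citet{Hlawka}. The principle behind Theorem~\ref{thm3}, that weights avoiding the spectral singularities give Gaussian limits, appears in \citet{Ros} and \citet{ILRS}.

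Sections~\ref{sec2} and~\ref{sec3} contain the notation, the assumptions and the known results that we use. The theorems are stated in Section~\ref{sec4} and proved in Section~\ref{sec5}. Section~\ref{sec6} gives examples and Section~\ref{sec7} lists open problems.

\section{Definitions and Notations}\label{sec2}
Throughout, $n\ge2$, $r\ge2$ and
\[
s:=(n-1)/2 .
\]
We write $\|\cdot\|$ for the Euclidean norm, $b(x,t)$ for the closed ball with centre $x$ and radius $t$, $\chi$ for an indicator, and $\T:=[-\pi,\pi)^n$. The Fourier transform of a finite measure is $\widehat\mu(x):=\int e^{i\langle\lambda,x\rangle}\mu(d\lambda)$, and likewise for functions. Positive constants $C,c$ may change from line to line. They may depend on the model and on a small parameter $\eps$, but not on $r$ or on the scales $R$ and $U$ used in the proofs.

Let $\xi(x)$, $x\in\R^n$, be a measurable, mean-square continuous, homogeneous and isotropic Gaussian field with mean $0$ and variance $1$. Its covariance is $B(\|x\|)=\widehat F(x)$, where $F$ is a rotation invariant probability measure. If $\Phi$ is the image of $F$ under $\lambda\mapsto\|\lambda\|$, then
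\begin{equation}\label{spec}
B(t)=\int_{[0,\infty)}Y_n(ut)\,\Phi(du),\qquad Y_n(z):=\Gamma(n/2)(2/z)^{n/2-1}J_{n/2-1}(z),
\end{equation}
see \citet{IL}. Here $Y_n(\|x\|)$ is the Fourier transform of the uniform distribution on the unit sphere.

\begin{definition}
The field $\xi$ is \emph{smooth} if all moments of $\Phi$ are finite.
\end{definition}

Let $H_j$ be the Hermite polynomials. We consider centred functions $G=\sum_{j\ge\kappa}C_jH_j/j!$ with $\sum_j C_j^2/j!<\infty$ and $C_\kappa\ne0$. The integer $\kappa\ge1$ is the Hermite rank of $G$. The covariance and the spectral measure of $G(\xi(x))$ are
\begin{equation}\label{BG}
B_G(x)=\sum_{j\ge\kappa}\frac{C_j^2}{j!}B^j(\|x\|),\qquad F_G=\sum_{j\ge\kappa}\frac{C_j^2}{j!}F^{*j}.
\end{equation}

\begin{definition}
For a window $\Delta(r):=r\Delta$, a finite set $Q_r\subset\Z^n$ and a real weight $g_r$, the \emph{discretisation error} and its normalised mean square are
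\[
D_r:=\sum_{m\in Q_r}g_r(m/r)G(\xi(m))-\int_{\Delta(r)}g_r(x/r)G(\xi(x))\,dx,\qquad
\Err_r:=\frac{\E D_r^2}{r^{2n-\kappa\alpha}},
\]
where $\alpha$ is the exponent in Assumption~\ref{A1} below.
\end{definition}

The setting of \citet{AO19} is $G=H_\kappa$ and $g_r(u)=g(ru)/g(r,\dots,r)$.

\section{Assumptions and Auxiliary Results}\label{sec3}
\begin{assumption}\label{A1}
For some $\alpha\in(0,n/\kappa)$ we have $|B(t)|\le C(1+t)^{-\alpha}$, $t\ge0$.
\end{assumption}

\begin{assumption}\label{A2}
The set $\Delta$ is bounded and Borel. Its boundary lies in a compact set $\Lambda$ that is covered by finitely many graphs of Lipschitz functions over hyperplanes. Every point of the symmetric difference of $Q_r$ and $\Z^n\cap\Delta(r)$ is within distance $C$ of $r\Lambda$.
\end{assumption}

This covers convex bodies and bounded Lipschitz domains. It also covers the windows and node sets of \citet{AO19} when the boundary pieces have bounded derivatives. In that case one includes in $\Lambda$ bounded parts of the hyperplanes on which jumps occur.

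\begin{assumption}\label{A3}
The functions $g_r:\R^n\to\R$ are bounded and Lipschitz, uniformly in $r$.
\end{assumption}

Since Lipschitz functions can be extended, it is enough to check this on a set containing $\Delta$ and $r^{-1}Q_r$.

We use three known results. The first is a form of Hankel's expansion.

\begin{theorem}[{\citealp[Theorem 1.2.1]{Sogge}}]\label{bessel}
There are smooth functions $a_+$ and $a_-$ on $[0,\infty)$ such that $Y_n(z)=e^{iz}a_+(z)+e^{-iz}a_-(z)$ and $|a_\pm^{(l)}(z)|\le C_l(1+z)^{-s-l}$ for all $l\ge0$.
\end{theorem}

In particular,
\begin{equation}\label{amp}
|\partial_t^{\,l}\,a_\pm(zt)|\le C_l(1+z)^{-s},\qquad z\ge0,\quad 1\le t\le3 .
\end{equation}

\begin{theorem}[\citealp{Hlawka,Kr}]\label{lattice}
For each $\eps>0$ the number of $k\in\Z^n$ with $\|k\|^2=l$ is $O((1+l)^{n/2-1+\eps})$. The number of $k\in\Z^n$ with $\|k\|\le t$ differs from the volume of $b(0,t)$ by $O((1+t)^{n-2+2/(n+1)})$.
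\end{theorem}

Let $I_\kappa$ denote the multiple Wiener--It\^o integral with respect to the complex Gaussian white noise on $\R^n$.

\begin{theorem}[\citealp{NP}]\label{fourth}
Let $k_r\in L_2(\R^{n\kappa})$ be symmetric kernels with $k_r(-\lambda)=\overline{k_r(\lambda)}$ and $\E I_\kappa(k_r)^2\to\sigma^2$. Suppose that for each $1\le l<\kappa$ the contraction $(x,y)\mapsto\int_{\R^{nl}}k_r(x,z)k_r(y,-z)\,dz$ tends to zero in $L_2$. Then $I_\kappa(k_r)$ converges weakly to $\mathcal N(0,\sigma^2)$.
\end{theorem}

\section{Main Results}\label{sec4}
\subsection{Rate of Convergence}
Put $\beta:=\kappa(\alpha-s)_+/(s+1)$ and
\begin{align*}
\gamma_*&:=\min\{2,\ n-\kappa\alpha,\ \max(n-1-\alpha,s)\},\\
\gamma&:=\min\{2,\ n-\kappa\alpha,\ \max(n-1-\alpha,s)-s\beta\}.
\end{align*}
As $\kappa\alpha<n=2s+1$, we have $0\le\beta<1$. Hence $0<\gamma\le\gamma_*$. Both exponents are continuous in $\alpha$.

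\begin{theorem}\label{thm1}
Let Assumptions~{\rm\ref{A1}--\ref{A3}} hold and let $\eps>0$. Then
\[
\Err_r\le Cr^{-\gamma+\eps}.
\]
If $\xi$ is smooth, then $\Err_r\le Cr^{-\gamma_*+\eps}$. In both bounds one can take $\eps=0$ when $\alpha<s$ and $(\kappa-1)\alpha\ne1$.
\end{theorem}

\begin{remark}\label{rem1}
If $\alpha\le s$, then $\gamma=\gamma_*$. If $\alpha>s$, then $s(1-\beta)-(n-\kappa\alpha)=(\kappa-1)s+\beta-1$, and $\gamma=\gamma_*$ whenever this number is non-negative. So the two exponents can differ only if
\[
\kappa=1,\ \ \alpha>\frac{n-1}{2},\qquad\text{or}\qquad n=\kappa=2,\ \ \frac12<\alpha<\frac78 .
\]
\end{remark}

\begin{remark}
After division by $r^{n-\kappa\alpha/2}$, the laws of the sum and of the integral are within Wasserstein distance $\Err_r^{1/2}$. Thus any Wasserstein rate for the integral yields one for the sum. For oscillating covariances we normalise by the amplitude of $B$, as in the simulations of \citet{AO19}. The variance of the integral may then be of smaller order than $r^{2n-\kappa\alpha}$.
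\end{remark}

Without the Lipschitz condition we recover the conclusion of \citet{AO19}, now including cyclic fields and general $G$.

\begin{corollary}\label{cor}
Let Assumption~{\rm\ref{A2}} hold, and let $|B(t)|\le t^{-\alpha}L(t)$ for large $t$, where $0<\alpha<n/\kappa$ and $L$ is slowly varying. Suppose that Borel functions $g_r$ converge uniformly on a neighbourhood of $\overline\Delta\cup\Lambda$ to a bounded, almost everywhere continuous function $g^*$. Then $\E D_r^2=o(r^{2n-\kappa\alpha}L^\kappa(r))$.
\end{corollary}

Some continuity of $g^*$ is needed here, although it is not stated in \citet{AO19}. If $g$ is the indicator of the union of all lines through the origin with rational directions, then the integral vanishes, while the sum is the unweighted one.

\subsection{Optimality and Limit Distribution}
Part (b) of the next theorem, and nothing else in the paper, depends on the following unproved estimate: for every $\delta>0$,
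\begin{equation}\label{EP}
\Big|\sum_{M<l\le M'}e^{2\pi it\sqrt l}\Big|\le C_\delta M^{1/2}(Mt)^\delta,\qquad t\ge1,\quad 1\le M<M'\le2M .
\end{equation}
It is a special case of the exponent pair conjecture, see \citet{GK}.

\begin{theorem}\label{thm2}
Let $\Delta=[-1,1]^n$, $Q_r=\Z^n\cap\Delta(r)$, $g_r\equiv1$, $G=H_\kappa$, $0<\alpha<n/\kappa$ and $\eps>0$.
\begin{itemize}
\item[\rm(a)] There is a smooth isotropic field with $\Err_r\ge cr^{-\gamma_*-\eps}$ for all large $r=2^j$.
\item[\rm(b)] If $\kappa=1$ and \eqref{EP} holds, there is an isotropic field with $\Err_r\ge cr^{-\gamma-\eps}$ for all large $r=2^j$.
\end{itemize}
In both cases $B>0$ and $B(t)\sim ct^{-\alpha}$ as $t\to\infty$. The field has a spectral density that is positive and continuous off the origin and is asymptotic to $c'\|\lambda\|^{\alpha-n}$ at the origin.
\end{theorem}

These fields have ever narrower spectral peaks at high frequencies. When such peaks are excluded, the third term in $\gamma_*$ disappears.

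\begin{theorem}\label{thm3}
Let Assumptions~{\rm\ref{A1}--\ref{A3}} hold and let $G=H_\kappa$. Suppose that $F$ has a density $\varphi$ that is continuous off the origin, and that $\varphi(\lambda)\le\varphi^*(\|\lambda\|)$, where $\varphi^*$ is non-increasing and $\int_0^\infty\varphi^*(u)u^{n-1}du<\infty$. Then $\Err_r\le Cr^{-\min(2,\,n-\kappa\alpha)}$.

If, in addition, $\kappa\alpha>n-2$ and $g_r\to g^*$ pointwise on $\Delta$, then
\[
r^{-n}\E D_r^2\to\sigma^2:=\kappa!\,(2\pi)^n\int_\Delta g^*(u)^2du\sum_{k\in\Z^n\setminus\{0\}}\varphi^{*\kappa}(2\pi k),
\]
where $\varphi^{*\kappa}$ is the $\kappa$-fold convolution of $\varphi$, and $r^{-n/2}D_r$ converges weakly to $\mathcal N(0,\sigma^2)$.
\end{theorem}

In the plane the condition $\kappa\alpha>n-2$ always holds. The error can thus be asymptotically Gaussian although the sum and the integral have a non-Gaussian limit.

\section{Proofs of Results from Section~\ref{sec4}}\label{sec5}
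Put $w(x):=g_r(x/r)\chi_{\Delta(r)}(x)$, $w_m:=g_r(m/r)\chi_{Q_r}(m)$ and $T(\lambda):=\sum_mw_me^{i\langle\lambda,m\rangle}$. Let $\nu$ be the signed measure obtained by subtracting $w(x)dx$ from the point masses $w_m$ at $m\in\Z^n$. Then
\begin{equation}\label{var}
D_r=\int G(\xi(x))\,\nu(dx),\qquad \widehat\nu=T-\widehat w,\qquad \E D_r^2=\int|\widehat\nu|^2dF_G .
\end{equation}
Let $\widetilde w$ be the step function equal to $w_m$ on $m+[-1/2,1/2)^n$. Its Fourier transform is $ST$, where $S(\lambda):=\prod_j2\sin(\lambda_j/2)/\lambda_j$. With $h_0:=\widetilde w-w$ we have
\begin{equation}\label{split}
\widehat\nu=(1-S)T+\widehat h_0 .
\end{equation}

Assumptions~\ref{A1}--\ref{A3} are in force in the following three lemmas. The first one contains everything we need about the window and the weight.

\begin{lemma}\label{L1}
We have $\|h_0\|_2^2\le Cr^{n-1}$ and
\begin{gather}
\int_\T|T|^2d\theta+\int_{\R^n}|\widehat w|^2d\lambda\le Cr^n,\qquad
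\int_\T\|\theta\|\,|T(\theta)|^2d\theta\le Cr^{n-1}\log r,\label{energy}\\
\int_{b(0,3)}|\widehat\nu|^2dF_G\le C\big(r^{2n-2-\kappa\alpha}+r^{n-1}\log r\big).\label{low}
\end{gather}
\end{lemma}

\begin{proof}
Fix a large constant $c_0$, so that in particular $\nu$ is supported in $b(0,c_0r)$. Put
\[
h(x):=\chi\{\operatorname{dist}(x,r\Lambda)\le c_0\}+r^{-1}\chi\{\|x\|\le c_0r\}.
\]
The $c_0$-neighbourhood of a Lipschitz graph lies between two vertical translates of the graph, and dilations preserve Lipschitz constants. Hence
\begin{equation}\label{hball}
\int_{b(x,t)}h(y)\,dy\le Ct^{n-1}\quad(x\in\R^n,\ t>0),\qquad \|h\|_1\le Cr^{n-1}.
\end{equation}
Let $h_j:=\widetilde w(\cdot+e_j)-\widetilde w$, where $e_1,\dots,e_n$ is the standard basis. If $\operatorname{dist}(x,r\Lambda)>c_0$, then $b(x,\sqrt n+1)$ lies either inside or outside $\Delta(r)$, and $Q_r$ agrees with $\Z^n\cap\Delta(r)$ on this ball. So Assumption~\ref{A3} gives $|h_j|\le Ch$ for $0\le j\le n$. The bound on $h_0$ follows.

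The first inequality in \eqref{energy} follows from Parseval's identity. For an integer $l\ge1$, the same identity, the boundedness of $w_m$ and $\|h_j\|_1\le Cr^{n-1}$ give
\[
\int_\T\sin^2(l\theta_j/2)|T(\theta)|^2d\theta\le C\sum_m|w_{m+le_j}-w_m|\le Cr^{n-1}\min(l,r).
\]
Divide by $l^2$ and sum over $l$. Since $\sum_{l\ge1}l^{-2}\sin^2(lt/2)=|t|(2\pi-|t|)/8\ge\pi|t|/8$ for $|t|\le\pi$, we obtain the second inequality.

On $b(0,3)$ we have $S\ge c$ and $|1-S|\le C\sum_j|e^{-i\lambda_j}-1|$. Also $\widehat h_j=(e^{-i\lambda_j}-1)ST$ for $j\ge1$. Thus \eqref{split} gives $|\widehat\nu|^2\le C\sum_{j=0}^n|\widehat h_j|^2$ on $b(0,3)$. By \eqref{BG}, $|B_G(x)|\le C(1+\|x\|)^{-\kappa\alpha}$. Splitting dyadically in $\|x-y\|$ and using \eqref{hball}, we get
\[
\int|\widehat h_j|^2dF_G\le C\iint\frac{h(x)h(y)\,dx\,dy}{(1+\|x-y\|)^{\kappa\alpha}}
\le Cr^{n-1}\sum_{1\le2^l\le Cr}2^{l(n-1-\kappa\alpha)} .
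\]
This proves \eqref{low}.
\end{proof}

Fix a smooth radial function $\psi$ with $0\le\psi\le1$, equal to $1$ on $b(0,2)$ and supported in $b(0,3)$. Split the covariance into the pieces
\[
V_1:=B_G\psi,\qquad V_R(x):=B_G(x)\big(\psi(x/R)-\psi(2x/R)\big),\quad R=2,4,8,\dots
\]
For $R\ge2$ the function $V_R$ is supported in $\{R\le\|x\|\le3R\}$. We have $V_R=\widehat f_R$, where $f_R$ is the convolution of $F_G$ with a radial Schwartz function. So $f_R$ is radial and $\|f_R\|_1\le C$. The next lemma shows that each factor $B$ after the first improves this bound.

\begin{lemma}\label{L2}
If $\alpha\ne s$, then $\|f_R\|_2\le CR^{n/2-\kappa\alpha}$ and $\|f_R\|_1\le CR^{-(\kappa-1)\min(\alpha,s)}$.
\end{lemma}

\begin{proof}
The first bound follows from Plancherel's theorem. For the second we may assume that $R\ge2$. Write $\|\widehat\mu\|_A$ for the total variation of $\mu$. This norm is submultiplicative and invariant under dilations. By \eqref{BG}, $B_G$ is the product of $B^\kappa(\|\cdot\|)$ and a function of finite $A$-norm. Therefore
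\[
\|f_R\|_1\le C\big\|B^\kappa(R\|\cdot\|)\,\zeta(\|\cdot\|)\big\|_A,\qquad\text{where }\zeta(\|x\|):=\psi(x)-\psi(2x).
\]

For a smooth function $a$ supported in $[1,3]$ and $v\in\R$,
\begin{equation}\label{wave}
\big\|e^{iv\|\cdot\|}a(\|\cdot\|)\big\|_A\le C\|a\|_{C^{n+1}}(1+|v|)^s .
\end{equation}
Indeed, by Theorem~\ref{bessel} the inverse Fourier transform at a point of norm $z$ is a constant times $\sum_\pm\int e^{i(v\pm z)t}a(t)a_\pm(zt)t^{n-1}dt$. By \eqref{amp} and $n+1$ integrations by parts, its modulus is at most
\[
C\|a\|_{C^{n+1}}(1+z)^{-s}\big(1+\big|z-|v|\big|\big)^{-n-1}.
\]
Integrating against $z^{n-1}dz=z^{2s}dz$ gives \eqref{wave}.

By \eqref{spec} and Theorem~\ref{bessel},
\[
B^\kappa(Rt)\zeta(t)=\sum_{\omega\in\{-1,1\}^\kappa}\int e^{iRt\sum_j\omega_ju_j}\,\zeta(t)\prod_{j=1}^\kappa a_{\omega_j}(Ru_jt)\prod_{j=1}^\kappa\Phi(du_j).
\]
Apply \eqref{wave} and \eqref{amp} under the integral. As $(1+R\sum_ju_j)^s\le C\sum_j(1+Ru_j)^s$,
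\[
\|f_R\|_1\le C\int\frac{(1+R\sum_ju_j)^s}{\prod_j(1+Ru_j)^s}\prod_j\Phi(du_j)
\le C\Big(\int\frac{\Phi(du)}{(1+Ru)^s}\Big)^{\kappa-1}.
\]

It remains to bound the last integral. Since $\alpha<n$, for every $\rho>0$
\[
\Phi([0,\rho])\le C\int e^{-\|\lambda\|^2/(2\rho^2)}F(d\lambda)=C\rho^n\int B(\|x\|)e^{-\rho^2\|x\|^2/2}dx\le C\rho^\alpha .
\]
Hence that integral is at most $C\sum_{l\ge0}2^{-ls}\min\{1,(2^l/R)^\alpha\}\le CR^{-\min(\alpha,s)}$.
\end{proof}

Next, let $p:=(1-\psi)|\widehat\nu|^2$ and let $\bar p$ be its average over all rotations. Put
\[
K_R(\lambda):=R^n(1+R\|\lambda\|)^{-n-2},\qquad p_R:=\bar p*K_R .
\]

\begin{lemma}\label{L3}
For $1\le R\le4c_0r$, $U\ge1$, $\lambda\in\R^n$ and $\eps>0$,
\begin{align}
p_R(\lambda)&\le Cr^nR,\label{p1}\\
p_R(\lambda)&\le Cr^{n+\eps}\Big(1+\frac R{1+\|\lambda\|}\Big),\label{p2}\\
\int_{b(0,U)}p_R\,d\lambda&\le Cr^nU^n.\label{p3}
\end{align}
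\end{lemma}

\begin{proof}
By \eqref{energy} and the periodicity of $T$, the integral of $p$ over any ball of radius $U$ is at most $Cr^nU^n$. Up to a constant, this property survives averaging over rotations and convolution with $K_R$. This gives \eqref{p3}.

For $u\ge1$ and $0<\delta\le1+\pi\sqrt n$, let $N(u,\delta)$ be the number of $k\in\Z^n$ with $\big|2\pi\|k\|-u\big|\le\delta$. We claim that
\begin{equation}\label{N}
N(u,\delta)\le Cu^{n-1}\min\big\{1,\ r^{\eps/2}(u^{-1}+\delta+r^{-1})\big\}.
\end{equation}
The bound $Cu^{n-1}$ follows by comparing volumes. If $u\le r^3$, note that $\|k\|^2$ takes at most $C(1+u\delta)$ values. By Theorem~\ref{lattice} each value is taken at most $Cu^{n-2}r^{\eps/2}$ times. If $u>r^3$, the second part of Theorem~\ref{lattice} gives $N(u,\delta)\le Cu^{n-1}(\delta+u^{-1/3})$, and $u^{-1/3}<r^{-1}$. This proves \eqref{N}.

Let $\Sigma_u:=\{\eta:\big|\|\eta\|-u\big|\le1/R\}$, $u\ge1$. By periodicity, \eqref{energy} and \eqref{N},
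\begin{align}
\int_{\Sigma_u}p\,d\eta&\le2\int_\T|T(\theta)|^2N\big(u,R^{-1}+\|\theta\|\big)\,d\theta+Cr^n\notag\\
&\le Cr^nu^{n-1}\min\big\{1,\ r^\eps(u^{-1}+R^{-1})\big\}.\label{shell}
\end{align}
Here we used $r^{-1}\le CR^{-1}$ and $u^{n-2}\ge1$.

Put $q(\lambda):=R^n\int_{b(\lambda,1/R)}\bar p\,d\eta$ and $u=\|\lambda\|$. As $p$ vanishes on $b(0,2)$, we have $q(\lambda)=0$ for $u<1$. Let $u\ge1$ and $\|\eta\|\ge2$. A uniformly random rotation of $\eta$ can fall in $b(\lambda,1/R)$ only if $\eta\in\Sigma_u$. It then does so with probability at most $C(R\|\eta\|)^{1-n}\le C(Ru)^{1-n}$. So by \eqref{shell},
\[
q(\lambda)\le CRu^{1-n}\int_{\Sigma_u}p\,d\eta\le Cr^n\min\Big\{R,\ r^\eps\Big(1+\frac R{1+\|\lambda\|}\Big)\Big\}.
\]
The kernel $K_R$ varies by a bounded factor on balls of radius $1/R$, so $p_R\le Cq*K_R$. This gives \eqref{p1}. It also gives \eqref{p2}, because
\[
\frac1{1+\|\lambda-\eta\|}\le\frac{1+R\|\eta\|}{1+\|\lambda\|},\qquad\int(1+R\|\eta\|)K_R(\eta)\,d\eta\le C.\qedhere
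\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
By \eqref{var} and \eqref{low},
\[
\E D_r^2\le C\big(r^{2n-2-\kappa\alpha}+r^n\big)+\int p\,dF_G .
\]
Let $\mu$ be the convolution of $\nu$ with its reflection, and let $\psi_0$ be the Schwartz function with $\widehat\psi_0=\psi$. Then $p=\widehat\tau$ for $\tau:=\mu-\psi_0*\mu$, and so $\int p\,dF_G=\int B_G\,d\tau$. The measure $\mu$ is supported in $b(0,2c_0r)$ and has total variation $O(r^{2n})$. By the rapid decay of $\psi_0$, the total variation of $\tau$ outside $b(0,3c_0r)$ is $O(1)$.

Let $R_0$ be the power of two in $[2c_0r,4c_0r)$. Summing over powers of two, we have $\sum_{R\le R_0}V_R=B_G\psi(\cdot/R_0)$. This function is bounded and equals $B_G$ on $b(0,3c_0r)$. As $f_R$ is radial,
\[
\int p\,dF_G=O(1)+\sum_{R\le R_0}\int f_R\,p\,d\lambda=O(1)+\sum_{R\le R_0}\int f_R\,\bar p\,d\lambda .
\]
The identity $V_R=V_R\,\psi(\cdot/(2R))$ implies $|f_R|\le C|f_R|*K_R$. Therefore
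\begin{equation}\label{master}
\E D_r^2\le C\Big(r^{2n-2-\kappa\alpha}+r^n+\sum_{R\le R_0}P_R\Big),\qquad P_R:=\int|f_R|\,p_R\,d\lambda .
\end{equation}
The first two terms contribute $O(r^{-2}+r^{-(n-\kappa\alpha)})$ to $\Err_r$. The sum has $O(\log r)$ terms.

\emph{Case $\alpha<s$.} Lemma~\ref{L2} and \eqref{p1} give $P_R\le Cr^nR^{1-(\kappa-1)\alpha}$. The sum in \eqref{master} is thus $O(r^n+r^{n+1-(\kappa-1)\alpha})$, with an extra factor $\log r$ only if $(\kappa-1)\alpha=1$. Since $n+1-(\kappa-1)\alpha=(2n-\kappa\alpha)-(n-1-\alpha)$, all the assertions follow.

\emph{Case $\alpha=s$.} Assumption~\ref{A1} also holds with any smaller positive exponent. Apply the previous case with an exponent close to $s$.

\emph{Case $\alpha>s$.} Let $1\le U\le R$. Splitting $b(0,U)$ into $b(0,1)$ and dyadic annuli, we get from \eqref{p2} and \eqref{p3} that
\[
\int_{b(0,U)}p_R^2\,d\lambda\le Cr^{2n+\eps}RU^{n-1}.
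\]
Outside $b(0,U)$ we have $p_R\le Cr^{n+\eps}R/U$. Use the Cauchy--Schwarz inequality inside the ball and the $L_1$ norm of $f_R$ outside it. Lemma~\ref{L2} gives
\[
P_R\le Cr^{n+\eps}\big(R^{s+1-\kappa\alpha}U^s+R^{1-(\kappa-1)s}U^{-1}\big).
\]
For $U=R^\beta$ both terms in the brackets equal $R^{n-\kappa\alpha-s(1-\beta)}$. So the sum in \eqref{master} is at most $Cr^{2\eps}\big(r^n+r^{2n-\kappa\alpha-s(1-\beta)}\big)$. As $\eps$ is arbitrary, the bound with $\gamma$ follows.

\emph{Case $\alpha>s$ and $\xi$ smooth.} All derivatives of $x\mapsto B(\|x\|)$ are now bounded. For large $R$ we have $|B|\le1/2$ on the support of $V_R$, and the power series $\sum_jC_j^2z^j/j!$ is analytic for $|z|<1$. So each derivative of $V_R$ is bounded uniformly in large $R$. It follows that $|f_R(\lambda)|\le C_lR^n\|\lambda\|^{-l}$ for every $l$.

Take $U=R^\eps$. Choosing $l$ large gives $\int_{\|\lambda\|>U}|f_R|\,d\lambda\le C/R$, and for bounded $R$ this inequality is trivial. By \eqref{p1} and \eqref{p3}, $\int_{b(0,U)}p_R^2\,d\lambda\le Cr^{2n}RU^n$. Splitting $P_R$ as before, with \eqref{p1} outside the ball, we obtain
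\[
P_R\le Cr^n\big(R^{s+1-\kappa\alpha+n\eps/2}+1\big).
\]
Since $n+s+1-\kappa\alpha=(2n-\kappa\alpha)-s$, the bound with $\gamma_*$ follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For any uniformly bounded weights, $|\nu|$ gives bounded mass to each unit cube. By Karamata's theorem \citep{BGT}, $\int|B_G(x-y)|\,|\nu|(dy)\le Cr^{n-\kappa\alpha}L^\kappa(r)$ for $x$ in the support of $\nu$ and large $r$. Hence
\begin{equation}\label{crude}
\E D_r^2\le C\,|\nu|(\R^n)\,r^{n-\kappa\alpha}L^\kappa(r),
\end{equation}
where $C$ depends on the weights only through their bound.

Let $E$ be a finite union of cubes that lies in the given neighbourhood and contains $\overline\Delta\cup\Lambda$ in its interior. For $\delta>0$ choose a Lipschitz function $\ell$ with $|\ell|\le\sup|g^*|$ and $\int_E|g^*-\ell|\le\delta$. The error $D_r$ is linear in the weight, so we treat $g_r-\ell$ and $\ell$ separately.

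The function $|g^*-\ell|$ is Riemann integrable on $E$. So the measure $\nu$ of the weight $g_r-\ell$ satisfies $\limsup r^{-n}|\nu|(\R^n)\le2\delta$, and \eqref{crude} applies to it. For the weight $\ell$, Theorem~\ref{thm1} with an exponent slightly below $\alpha$ gives a mean square error $O(r^{2n-\kappa\alpha-\gamma/2})$. Thus $\limsup\E D_r^2/(r^{2n-\kappa\alpha}L^\kappa(r))\le C\delta$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
\emph{Step 1: a general lower bound.} Let $r\ge2^n$ be an integer and $\rho:=1/(2r)$. Here
\[
T(\lambda)=\prod_{j=1}^n\frac{\sin((r+1/2)\lambda_j)}{\sin(\lambda_j/2)},\qquad
\widehat w(\lambda)=\prod_{j=1}^n\frac{2\sin(r\lambda_j)}{\lambda_j}.
\]
For $|z|\le\rho$ we have $2\sin(rz)/z\ge r$ and
\[
\frac{\sin((r+1/2)z)}{\sin(z/2)}\ge2\int_0^{r+1/2}\cos(tz)\,dt\ge\frac{2\sin(rz)}z+\frac12 .
\]
So $T\ge r^n$ and $\widehat\nu\ge r^{n-1}/2$ on $b(0,\rho)$. Put $\mathcal A(\rho):=\bigcup_{k\ne0}b(2\pi k,\rho)$. On this set $T\ge r^n$ and $|\widehat w|\le(2r)^{n-1}$, so $\widehat\nu\ge r^n/2$. By \eqref{var},
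\begin{equation}\label{lower}
\E D_r^2\ge\tfrac14r^{2n-2}F^{*\kappa}(b(0,\rho))+\tfrac14r^{2n}F^{*\kappa}(\mathcal A(\rho)).
\end{equation}
Moreover,
\begin{equation}\label{conv}
F^{*\kappa}(b(0,\rho))\ge F(b(0,\rho/\kappa))^\kappa,\qquad
F^{*\kappa}(\mathcal A(\rho))\ge F(b(0,\rho/\kappa))^{\kappa-1}F(\mathcal A(\rho/\kappa)).
\end{equation}

\emph{Step 2: the field.} The Cauchy covariance $B_0(t):=(1+t^2)^{-\alpha/2}$ has the spectral density
\begin{equation}\label{cauchy}
\varphi_0(\lambda)=\frac1{\Gamma(\alpha/2)}\int_0^\infty(4\pi y)^{-n/2}e^{-\|\lambda\|^2/(4y)-y}\,y^{\alpha/2-1}dy .
\end{equation}
It is positive, radially decreasing and continuous off the origin. It has finite moments of all orders and is asymptotic to $c\|\lambda\|^{\alpha-n}$ at the origin. Let $r_j:=2^j$. For integers $U_j\to\infty$ and a summable sequence $d_j>0$ put
\[
A_U(t):=U^{-2}\sum_{U^2<l\le2U^2}Y_n(2\pi\sqrt l\,t),\qquad
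B_*(t):=\sum_{j\ge1}d_jA_{U_j}(t)e^{-t^2/r_j^2}.
\]
The spectral measure of $A_U$ is the average of the uniform distributions on the spheres of radii $2\pi\sqrt l$. That of $e^{-t^2/r_j^2}$ is Gaussian with covariance matrix $2r_j^{-2}I$. On a fixed compact set, the spectral density of the $j$th term is $O(r_j^ne^{-r_j^2/4})$ for large $j$. So $B_*$ is an isotropic covariance with a continuous spectral density.

In Step 3 we shall ensure that $B_*(t)=o(t^{-\alpha})$. For a small $a>0$, the covariance $B:=(B_0+aB_*)/(1+aB_*(0))$ is then positive and has all the properties listed at the end of the theorem.

The Cauchy component gives $F(b(0,\rho/\kappa))\ge cr^{-\alpha}$. As $\varphi_0^{*\kappa}$ is bounded below on compact sets, it also gives $F^{*\kappa}(\mathcal A(\rho))\ge cr^{-n}$.

Now let $r=r_j$ and $U=U_j$ with $j$ large. There are at least $cU^n$ points $k\in\Z^n$ with $U^2<\|k\|^2\le2U^2$. For each of them the spectral measure of $A_U$ gives the ball $b(2\pi k,\rho/(2\kappa))$ mass at least $cU^{-2}(Ur)^{1-n}$. The Gaussian measure gives $b(0,\rho/(2\kappa))$ mass at least $c$. Hence $F(\mathcal A(\rho/\kappa))\ge cd_jU_j^{-1}r^{1-n}$. By \eqref{lower} and \eqref{conv},
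\begin{equation}\label{lower2}
\Err_r\ge c\big(r^{-2}+r^{-(n-\kappa\alpha)}+d_jU_j^{-1}r^{-(n-1-\alpha)}\big),\qquad r=r_j .
\end{equation}

\emph{Step 3: the parameters.} For (a), take $U_j=j$ and $d_j=r_j^{-(\alpha-s)_+-\eps/2}$. The field is smooth, because $\sum_jd_jj^l<\infty$ for all $l$. For $t\ge1$, Theorem~\ref{bessel} gives
\[
|B_*(t)|\le Ct^{-s}\sum_jd_je^{-t^2/r_j^2}\le Ct^{-s-(\alpha-s)_+-\eps/2}=o(t^{-\alpha}).
\]
Since $n-1-\alpha+(\alpha-s)_+=\max(n-1-\alpha,s)$, part (a) follows from \eqref{lower2}.

For (b), we may assume that $\alpha>s$, as otherwise $\gamma=\gamma_*$. Take $d_j=j^{-2}$ and $U_j=\lceil r_j^{\beta+\eps/2}\rceil$. On $[U^2,2U^2]$ the functions $l\mapsto a_\pm(2\pi\sqrt l\,t)$ have supremum and total variation $O((Ut)^{-s})$. So \eqref{EP} and summation by parts give $|A_U(t)|\le C_\delta U^{-1}(Ut)^{-s+\delta}$ for $t\ge1$ and every $\delta>0$. Hence, for small $\delta$ and uniformly in $j$,
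\[
|A_{U_j}(t)|e^{-t^2/r_j^2}\le C_\delta\,t^{-s+\delta-(\beta+\eps/2)(s+1-\delta)} .
\]
As $s+\beta(s+1)=\alpha$, the exponent is below $-\alpha$ for small $\delta$. Thus $B_*(t)=o(t^{-\alpha})$. Finally, $n-1-\alpha+\beta=s(1-\beta)$, so part (b) follows from \eqref{lower2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
\emph{Step 1: the bound.} For $f\ge0$ let
\[
M(f):=\sum_{k\in\Z^n}\sup\{f(\lambda):\lambda\in2\pi k+\T,\ \|\lambda\|\ge2\}.
\]
By \eqref{energy}, $\int_{\|\lambda\|\ge2}|\widehat\nu|^2f\,d\lambda\le Cr^nM(f)$. If $\lambda_1+\dots+\lambda_\kappa=\lambda$, then $\|\lambda_j\|\ge\|\lambda\|/\kappa$ for some $j$. So for non-negative functions $q_j$,
\begin{equation}\label{cv}
(q_1*\dots*q_\kappa)(\lambda)\le\sum_j\ \sup_{\|\eta\|\ge\|\lambda\|/\kappa}q_j(\eta)\prod_{l\ne j}\|q_l\|_1 .
\end{equation}
In particular $\varphi^{*\kappa}(\lambda)\le\kappa\varphi^*(\|\lambda\|/\kappa)$, and hence $M(\varphi^{*\kappa})<\infty$. Together with \eqref{low} this proves the first assertion.

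\emph{Step 2: truncation.} From now on $\kappa\alpha>n-2$, so the right side of \eqref{low} is $o(r^n)$. By the It\^o formula \citep{IL}, $D_r$ has the law of $I_\kappa$ applied to the kernel $\widehat\nu(\lambda_1+\dots+\lambda_\kappa)\prod_j\varphi(\lambda_j)^{1/2}$. We identify the two variables.

Let $\varphi_\delta$ be a continuous radial function with compact support, such that $0\le\varphi_\delta\le\varphi$ and $\varphi_\delta=\varphi$ on $\{\delta\le\|\lambda\|\le1/\delta\}$. Define $D_{r,\delta}$ by replacing $\varphi$ with $\varphi_\delta$ in the kernel. Since $(\sqrt x-\sqrt y)^2\le x-y$ for $x\ge y\ge0$,
\begin{equation}\label{trunc}
\limsup_{r\to\infty}r^{-n}\E(D_r-D_{r,\delta})^2\le CM(\varphi^{*\kappa}-\varphi_\delta^{*\kappa}).
\end{equation}
We have $0\le\varphi^{*\kappa}-\varphi_\delta^{*\kappa}\le\kappa(\varphi-\varphi_\delta)*\varphi^{*(\kappa-1)}$. By \eqref{cv} this tends to zero uniformly on $\{\|\lambda\|\ge2\}$ as $\delta\to0$. By dominated convergence, so does the right side of \eqref{trunc}. Likewise $\sigma_\delta^2\to\sigma^2$, where $\sigma_\delta^2$ is defined as $\sigma^2$ with $\varphi_\delta$ in place of $\varphi$. It is therefore enough to prove both limits for $D_{r,\delta}$ and $\sigma_\delta^2$ with $\delta$ fixed.

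\emph{Step 3: the variance.} By Lemma~\ref{L1}, the measure $r^{-n}|T|^2d\theta$ on $\T$ concentrates at the origin. Its mass $(2\pi)^nr^{-n}\|\widetilde w\|_2^2$ tends to $v:=(2\pi)^n\int_\Delta g^*(u)^2du$. In \eqref{split} we have $\|\widehat h_0\|_2^2=o(r^n)$. The continuous function $1-S$ equals $0$ at the origin and $1$ at the other points of $2\pi\Z^n$. So for every continuous $f$ with compact support,
\begin{equation}\label{vague}
r^{-n}\int|\widehat\nu|^2f\,d\lambda\to v\sum_{k\ne0}f(2\pi k).
\end{equation}
Taking $f=\kappa!\,\varphi_\delta^{*\kappa}$ gives $r^{-n}\E D_{r,\delta}^2\to\sigma_\delta^2$.

\emph{Step 4: the contractions.} For $1\le l<\kappa$, the squared norm of the $l$th contraction of the kernel of $r^{-n/2}D_{r,\delta}$ is
\[
\iint|J_r(x,y)|^2\varphi_\delta^{*(\kappa-l)}(x)\varphi_\delta^{*(\kappa-l)}(y)\,dx\,dy,
\]
where $J_r(x,y):=r^{-n}\int\widehat\nu(x+z)\widehat\nu(y-z)\varphi_\delta^{*l}(z)\,dz$. By the Cauchy--Schwarz inequality and \eqref{energy}, $J_r$ is bounded uniformly in $r$, $x$ and $y$.

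Suppose that $x+y$ is at distance $2d>0$ from $2\pi\Z^n$. For every $z$, one of the points $x+z$ and $y-z$ is at distance at least $d$ from $2\pi\Z^n$. Split the integral accordingly. The Cauchy--Schwarz inequality and \eqref{vague} show that $J_r(x,y)\to0$. This holds for almost all $(x,y)$, so the contractions tend to zero by dominated convergence. Theorem~\ref{fourth} completes the proof.
\end{proof}

\section{Examples}\label{sec6}
The first two examples treat analytically the models simulated by \citet{AO19}.

\begin{example}
The Cauchy field with $B(t)=(1+t^2)^{-\alpha/2}$, $\alpha<n/\kappa$, satisfies the conditions of Theorem~\ref{thm3} by \eqref{cauchy}. Take the window, nodes and weight of Theorem~\ref{thm2} and $G=H_\kappa$. By \eqref{lower} and \eqref{conv}, $\Err_r$ has the exact order $r^{-\min(2,\,n-\kappa\alpha)}$ along the integers. In the plane, $D_r/r$ has a non-degenerate Gaussian limit.
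\end{example}

\begin{example}
Let $n=\kappa=2$ and $B=J_0$. This cyclic Bessel field satisfies Assumption~\ref{A1} with $\alpha=1/2$. Theorem~\ref{thm1} gives $\Err_r=O(r^{-1/2+\eps})$ for every $G$ of rank two.

For $G=H_2$ the measure $F_G$ is supported in $b(0,2)$, so \eqref{low} gives $\Err_r=O(r^{-2}\log r)$. This applies to the weight $g(x,y)=1+(x+y)^2$ used in the simulations. Since $F^{*2}(b(0,\rho))\ge c\rho$, inequality \eqref{lower} shows that $\Err_r\ge cr^{-2}$ for the square with constant weight and large integer $r$. So the decay is not exponential in that case.
\end{example}

\begin{example}\label{ex3}
Inequalities \eqref{lower} and \eqref{conv} do not use isotropy and also hold for $n=1$. For $0\le\delta<n-\alpha$ consider the covariance
\[
\tfrac12(1+\|x\|^2)^{-\alpha/2}+\tfrac12(1+\|x\|^2)^{-(\alpha+\delta)/2}\cos(2\pi x_1).
\]
Here $F(b(0,\rho/\kappa))\ge cr^{-\alpha}$ and $F(\mathcal A(\rho/\kappa))\ge cr^{-\alpha-\delta}$. So $\Err_r\ge cr^{-\delta}$ for large integer $r$ in the setting of Theorem~\ref{thm2}. For $\delta=0$ the normalised error does not tend to zero. For small $\delta>0$ the covariance is asymptotic to $\|x\|^{-\alpha}/2$, but the exponent of decay is arbitrarily small. Thus neither isotropy nor the condition $n\ge2$ can be dropped from Theorem~\ref{thm1}.
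\end{example}

\section{Conclusion and Directions for Future Research}\label{sec7}
In dimension $n\ge2$, isotropy and a power bound on the covariance force a power rate for the discretisation error, for Lipschitz weights and piecewise Lipschitz windows. The optimal exponent is $\gamma_*$ for smooth fields, and for general fields outside the two ranges in Remark~\ref{rem1}.

For non-smooth fields in those ranges we have proved only that the optimal exponent lies in $[\gamma,\gamma_*]$. For $\kappa=1$ it equals $\gamma$ if \eqref{EP} is true, and an unconditional proof would be of interest. For $n=\kappa=2$ and $1/2<\alpha<7/8$ its value is open. We also do not know the limit law of $D_r$ when the boundary or a spectral singularity on a sphere gives the main contribution.

\end{document}
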